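# A class of augmented Lagrangian algorithms for nonlinear constraints in Hilbert space that needs no discrete inf-sup condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study augmented Lagrangian algorithms that solve a nonconvex equality constrained problem in Hilbert space on successively refined discretizations. Sachs and Sartenaer proved linear convergence with a bounded penalty, using consistency bounds which, when uniform near the solution, force a discrete inf-sup condition. We remove this restriction by cutting the small singular modes out of each multiplier estimate. We assume smoothness and second-order sufficiency uniformly in the level, and consistency of a known order at one reference pair per level. If the subproblems are approximately minimized over a small ball around the solution, then the penalty parameter is eventually constant, convergence is R-linear with any prescribed factor, and the error has the order of the consistency error. For Galerkin schemes on dense nested spaces, the reference pairs exist whenever the constraint derivative has closed range and the multiplier has least norm. If the solution and the continuous linearized constraint are regular, the order is that of best approximation. With a small fixed penalty parameter and a good start on a fine enough level, the iteration converges however slowly the levels are refined. The discrete problems need not have feasible points.

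**Key words:** nonconvex optimization, equality constraints, Hilbert spaces, augmented Lagrangian methods, inf-sup condition, spectral cutoff

## 1 Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\quad x\in X, \tag{1.1}$$

where $X$ and $Y$ are real Hilbert spaces and $f:X\to\mathbb R$, $c:X\to Y$ are twice continuously differentiable. Augmented Lagrangian methods replace (1.1) by unconstrained problems for

$$\Phi(x,\lambda,\mu)=f(x)+\langle\lambda,c(x)\rangle+\frac1{2\mu}\|c(x)\|^2. \tag{1.2}$$

In a computation these problems are posed on subspaces $X_n$, $Y_n$, with approximations $f_n$, $c_n$, $\Phi_n$, and the level $n$ is raised as the iteration proceeds.

Sachs and Sartenaer [17] extended the method of [11] to this situation. Suppose that their iterates converge to a point where the Karush-Kuhn-Tucker (KKT) operator is invertible and the second derivatives are Lipschitz. Their main rate result [17, Theorems 4.7 and 5.4] is that $\mu$ then stays away from zero and convergence is R-linear.

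Their algorithm must be given bounds on $c_n-c$ and $\nabla\Phi_n-\nabla\Phi$ that are valid at iterates not yet computed. We show in Proposition 5.1 that such bounds, if uniform near the solution, imply the discrete inf-sup condition

$$\|c_n'(x)^*q\|\ge\sigma\|q\|\qquad\text{for all }q\in Y_n, \tag{1.3}$$

with $\sigma>0$ independent of $n$. This rules out many simple choices of spaces, including all those with more constraints than unknowns. In addition, their error bound is of order $\omega_k^{\beta}$ with $\beta<1$, while the consistency bounds must be of order $\omega_k$.

We remove both limitations by changing the multiplier update and the test that governs $\mu$. Assume that the discrete problems are uniformly smooth and satisfy a uniform second-order condition. Assume also that each level contains one suitable approximate KKT pair, with error $O(\delta_n)$ for a known sequence $\delta_n$. Our main result, Theorem 4.6, is that the penalty parameter is eventually constant and

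$$\|x_k-x_*\|+\|\lambda_{k+1}-\lambda_*\|=O(\theta^k)=O(\delta_{n_k-1}),$$

where $\theta\in(0,1)$ is prescribed and $n_k$ is the level at iteration $k$. Neither (1.3) nor surjectivity of $c'(x_*)$ is assumed.

The theorem covers two kinds of inner iteration.

- Under second-order sufficiency, the subproblems may be approximately minimized over a small ball around $x_*$. Convergence is then a conclusion, for any initial multiplier and penalty parameter.
- The subproblems may be solved to approximate stationarity, as in [17]. The iterates and the first-order multiplier estimates are then assumed to converge. For uniformly smooth and uniformly consistent schemes, this case contains the setting of [17, Theorem 5.4].

For Galerkin schemes, the approximate KKT pairs exist on all dense nested spaces if $c'(x_*)$ has closed range and $\lambda_*$ has least norm (Theorem 5.2). Under regularity assumptions on the continuous problem alone, $\delta_n$ may be taken as the order of best approximation (Corollary 5.3). A local variant with small fixed $\mu$ needs no sequence $\delta_n$ (Theorem 4.7).

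Several lines of work are close to ours. Bounded penalties or linear convergence for one fixed problem are established in [6, 14, 16], in [14] without a constraint qualification. Applied to a discrete problem, such results need a discrete KKT point, and they do not give constants uniform in $n$. Error estimates and mesh independence for nonlinear problems [8, 19] assume stability of the discrete linearizations, while adaptive methods such as [21] use a posteriori estimators.

For linear saddle point problems, the Uzawa methods of [3, 2, 12] avoid (1.3) by approximating the infinite-dimensional iteration. The cascadic method of [1] changes level according to a known order, as we do, but assumes (1.3). Stabilized methods [5, 9, 10] handle unstable pairs through additional terms, built from an auxiliary space or from the structure of the equation. Filtering of explicitly known spurious pressure modes is classical [15], and spectral cutoff is a standard regularization method [13]. We know of no earlier result that gives a bounded penalty and the best approximation order for nonconvex problems on general unstable pairs.

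The difficulty specific to nonlinear constraints is that the multipliers violating (1.3) depend on $x$. They are therefore known only as accurately as the current iterate. Cutting them off at a threshold $\kappa$ magnifies the primal error by $O(1/\kappa)$. On the other hand, a subproblem turns a multiplier error into a primal error that is smaller by $O(\sqrt\mu)$, even without (1.3). With $\kappa=\mu^{1/4}$ the two steps together contract.

The assumptions are collected in §2, and the algorithm is stated in §3. Section 4 contains the convergence analysis. In §5 we verify the assumptions for particular schemes and show that some a priori information is indispensable. The more technical proofs are in the appendix.

## 2 The problem and notation

Let $X_0\subseteq X_1\subseteq\dots\subseteq X$ and $Y_0\subseteq Y_1\subseteq\dots\subseteq Y$ be closed subspaces with the inherited inner products. Let $f_n:X_n\to\mathbb R$ and $c_n:X_n\to Y_n$ be twice continuously differentiable. We write $\ell(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle$, and we form $\ell_n$ and $\Phi_n$ from $f_n$ and $c_n$. Gradients and Hessians refer to $x$, and are taken in $X_n$ for the discrete functions. Thus

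$$\nabla\Phi_n(x,\lambda,\mu)=\nabla\ell_n(x,\bar\lambda),\qquad \bar\lambda=\lambda+c_n(x)/\mu. \tag{2.1}$$

We fix a KKT pair $(x_*,\lambda_*)$ of (1.1), and denote by $U_r$ the closed ball of radius $r$ around $x_*$.

For a bounded operator $B$ between Hilbert spaces and $a>0$, let $Q_a(B)$ be the spectral projection of $BB^*$ for the interval $[0,a^2)$. Condition (1.3) says that $Q_\sigma(c_n'(x))=0$. The functional calculus gives

$$Q_a(B)B=BQ_a(B^*),\qquad \|Q_a(B)Bv\|\le a\|Q_a(B^*)v\|. \tag{2.2}$$

**AS1:** There are $r_0,L>0$ and a function $\operatorname{osc}(r)$, tending to zero with $r$, such that for all $n$, all $r\le r_0$ and all $x,x'\in X_n\cap U_r$,

$$\|c_n'(x)\|,\ \|c_n''(x)\|,\ \|f_n''(x)\|\le L,\qquad \|f_n''(x)-f_n''(x')\|+\|c_n''(x)-c_n''(x')\|\le\operatorname{osc}(r).$$

**AS2:** There are $\sigma>0$ and, for large $n$, reference pairs $(\hat x_n,\hat\lambda_n)\in X_n\times Y_n$ such that, with $B_n=c_n'(\hat x_n)$, we have $Q_\sigma(B_n)\hat\lambda_n=0$ and

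$$e_n:=\|\hat x_n-x_*\|+\|\hat\lambda_n-\lambda_*\|+\|\nabla\ell_n(\hat x_n,\hat\lambda_n)\|+\|c_n(\hat x_n)\|\to0.$$

The reference pairs appear only in the analysis. The operator $B_n^*$ may have a large kernel and arbitrarily small nonzero singular values.

With $H_n=\nabla^2\ell_n(\hat x_n,\hat\lambda_n)$, we use one of two second-order conditions.

**AS3:** There are $\gamma,\Gamma>0$ such that, for large $n$ and all $v\in X_n$, $q\in Y_n$,

$$\|v\|^2+\gamma\langle q,B_nv\rangle\le\Gamma\left(\|H_nv+B_n^*q\|^2+\|B_nv\|^2\right).$$

**AS4:** There are $\nu,\rho>0$ such that, for large $n$ and all $v\in X_n$,

$$\langle H_nv,v\rangle+\rho\|B_nv\|^2\ge\nu\|v\|^2.$$

Assumption AS4 corresponds to Brezzi's coercivity on the kernel [7], and AS3 is a uniform version of the noncriticality used in [14].

AS4 implies AS3. Indeed, with $w=H_nv+B_n^*q$,

$$\nu\|v\|^2+\langle q,B_nv\rangle\le\langle w,v\rangle+\rho\|B_nv\|^2\le\frac\nu2\|v\|^2+\frac1{2\nu}\|w\|^2+\rho\|B_nv\|^2.$$

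AS3 also holds, with $\gamma=1$, if the discrete KKT operators $(v,q)\mapsto(w,B_nv)$ have uniformly bounded inverses.

## 3 Description of the algorithm

The first-order update $\lambda\mapsto\bar\lambda$ accumulates errors on unstable levels. Suppose, for example, that $c_n$ is affine and that $q$ lies in the kernel of the adjoint of its derivative. Then $\langle q,c_n(x)\rangle$ is a constant. If it is nonzero, every update adds a multiple of $q$ of the same sign, and nothing on that level removes it.

We use a truncated least-squares estimate instead. For $0<\kappa\le1$, a *cutoff* is a Borel function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\kappa^2)$ and $1$ on $[9\kappa^2,\infty)$. Put $\psi(t)=\chi(t)/t$ and $\psi(0)=0$. With $B=c_n'(x)$ and $S=BB^*$, define

$$\Lambda_n(x,\kappa)=\{-\psi(S)B\nabla f_n(x):\ \chi\text{ a cutoff}\}. \tag{3.1}$$

For every $\lambda\in Y_n$,

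$$-\psi(S)B\nabla f_n(x)=\chi(S)\lambda-\psi(S)B\nabla\ell_n(x,\lambda),\qquad\|\psi(S)B\|\le1/\kappa. \tag{3.2}$$

**Algorithm ALCUT**

**Step 0 [Initialization].** Choose $\theta,\tau,\mu_0\in(0,1)$, $\lambda_0\in Y_0$, and positive numbers $\delta_n\to0$. Set $k=0$.

**Step 1 [Refinement].** Set

$$\eta_k=\theta^k,\qquad\omega_k=\mu_k^{1/2}\eta_k,\qquad\kappa_k=\mu_k^{1/4}.$$

Let $n_k$ be the least $n$ with $\delta_n\le\mu_k\eta_k$.

**Step 2 [Inner iteration].** Find $x_k\in X_{n_k}$ that passes the *gradient test*

$$\|\nabla\Phi_{n_k}(x_k,\lambda_k,\mu_k)\|\le\omega_k. \tag{3.3}$$

Alternatively, throughout the run, use the *value test* on a fixed set $\Omega$ that meets $X_{n_0}$:

$$x_k\in\Omega,\qquad\Phi_{n_k}(x_k,\lambda_k,\mu_k)\le\inf_{x\in\Omega\cap X_{n_k}}\Phi_{n_k}(x,\lambda_k,\mu_k)+\omega_k^2. \tag{3.4}$$

**Step 3 [Multiplier update].** Choose $\lambda_{k+1}\in Y_{n_k}$ with

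$$\operatorname{dist}\big(\lambda_{k+1},\Lambda_{n_k}(x_k,\kappa_k)\big)\le\omega_k/\kappa_k. \tag{3.5}$$

**Step 4 [Penalty update].** If

$$R_k:=\|\nabla\ell_{n_k}(x_k,\lambda_{k+1})\|+\|c_{n_k}(x_k)\|\le\eta_k, \tag{3.6}$$

set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\tau\mu_k$. Increase $k$ by one and return to Step 1.

We add three comments.

- The levels $n_k$ are nondecreasing and tend to infinity. The algorithm evaluates only discrete functions, and $\delta_n$ has to bound $e_n$ only up to an unknown constant.
- Write $\bar\lambda_k=\lambda_k+c_{n_k}(x_k)/\mu_k$. Under (3.3), the choice $\lambda_{k+1}=\chi(S)\bar\lambda_k$ satisfies (3.5), by (2.1) and (3.2). If the inf-sup constant at $x_k$ is at least $3\kappa_k$, this is the usual first-order update.
- No singular value decomposition is needed. For fixed $\kappa$ and bounded $B$ and $\nabla f_n$, a point within $\xi$ of $\Lambda_n(x,\kappa)$ can be computed with $O(\log(1/\xi))$ applications of $B$ and $B^*$ (Appendix E).

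## 4 Convergence analysis for Algorithm ALCUT

Assumptions AS1 and AS2 are in force throughout this section. In the lemmas, $C$ denotes constants independent of $n$, $\mu$, $\kappa$ and the points considered. For large $n$, all $x\in X_n\cap U_{r_0}$ and all $\lambda\in Y_n$, comparison with the reference pair gives

$$\|\nabla\ell_n(x,\lambda)\|+\|c_n(x)\|\le C\left(\|x-x_*\|+\|\lambda-\lambda_*\|+e_n\right). \tag{4.1}$$

### 4.1 Global convergence analysis

We begin with nonlinear forms of AS3 and AS4, proved in Appendix A.

**Lemma 4.1** *There are $r\in(0,r_0]$ and $\bar n$ with the following properties. Let $n\ge\bar n$ and $x\in X_n\cap U_r$, and put $h=x-\hat x_n$ and $g=c_n(x)-c_n(\hat x_n)$.*

*(i) Under AS3, every $\lambda\in Y_n$ with $\|\lambda-\lambda_*\|\le r$ satisfies*

$$\tfrac12\|h\|^2+\gamma\langle\lambda-\hat\lambda_n,g\rangle\le C\left(\|\nabla\ell_n(x,\lambda)\|^2+\|g\|^2+e_n^2\right).$$

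*(ii) Under AS4,*

$$\ell_n(x,\hat\lambda_n)-\ell_n(\hat x_n,\hat\lambda_n)\ge\tfrac\nu4\|h\|^2-\rho\|g\|^2-e_n\|h\|.$$

We keep these $r$ and $\bar n$ from now on. The next assumption says that $x_*$ is a well-posed minimizer on $\Omega$. It replaces compactness of the iterates.

**AS5:** The set $\Omega$ is a bounded convex neighbourhood of $x_*$, and $\|\nabla f_n\|\le G$ on $\Omega\cap X_n$ for some $G$ and all $n$. Moreover, $x_k\to x_*$ whenever $n_k\to\infty$, $x_k\in\Omega\cap X_{n_k}$ and

$$c_{n_k}(x_k)\to0,\qquad\limsup_k\,[f_{n_k}(x_k)-f_{n_k}(\hat x_{n_k})]\le0. \tag{4.2}$$

Under AS4, every ball $U_{r'}$ with $0<r'\le r$ satisfies AS5. The gradient bound follows from AS1 and from (4.1) with $\lambda=0$. The implication follows from Lemma 4.1(ii). Large sets $\Omega$ are treated in Proposition 5.4.

**Theorem 4.2** *Suppose that AS1, AS2 and AS5 hold and that $e_n=O(\delta_n)$. Then Algorithm ALCUT with the value test is well defined, and $x_k\to x_*$ for all choices of $\theta,\tau,\mu_0,\lambda_0$ for which $\Omega$ meets $X_{n_0}$.*

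**Proof.** The infimum in (3.4) is finite, because $f_n$ is bounded on $\Omega\cap X_n$. By (3.2) and (3.5), $\|\lambda_{k+1}\|\le(G+1)/\kappa_k$. Hence

$$\mu_{k+1}\|\lambda_{k+1}\|^2\le(G+1)^2\mu_k^{1/2}. \tag{4.3}$$

Put $c^k=c_{n_k}(x_k)$ and $\Delta_k=f_{n_k}(x_k)-f_{n_k}(\hat x_{n_k})$. The sequence $\Delta_k$ is bounded. For large $k$ we may compare with $\hat x_{n_k}$ in (3.4). Using $e_{n_k}=O(\mu_k\eta_k)$ and (4.3), we obtain

$$\Delta_k+\langle\lambda_k,c^k\rangle+\frac{\|c^k\|^2}{2\mu_k}\le\|\lambda_k\|e_{n_k}+\frac{e_{n_k}^2}{2\mu_k}+\omega_k^2\to0. \tag{4.4}$$

If $\mu_k\to0$, then (4.3) and (4.4) give

$$\Delta_k+\frac{\|c^k\|^2}{4\mu_k}\le\mu_k\|\lambda_k\|^2+o(1)=o(1),$$

which implies (4.2). Otherwise $\mu_k$ is eventually constant. Then $c^k\to0$ by (3.6), the $\lambda_k$ are bounded, and (4.4) again implies (4.2). In both cases AS5 applies. $\square$

### 4.2 Asymptotic convergence analysis

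We first estimate the error after an inner iteration. The proof is in Appendix B.

**Lemma 4.3** *There is $\bar\mu\in(0,1)$ with the following property. Let $n\ge\bar n$, $0<\mu\le\bar\mu$, $\omega\ge0$, $\lambda\in Y_n$ and $x\in X_n\cap U_r$. Suppose that either*

*(a) AS4 holds and $\Phi_n(x,\lambda,\mu)\le\Phi_n(\hat x_n,\lambda,\mu)+\omega^2$, or*

*(b) AS3 holds, $\|\nabla\Phi_n(x,\lambda,\mu)\|\le\omega$ and $\|\lambda+c_n(x)/\mu-\lambda_*\|\le r$.*

*Then*

$$\|x-x_*\|\le C\left(\mu^{1/2}\|\lambda-\lambda_*\|+\mu^{-1/2}e_n+\omega\right).$$

To follow the small singular modes as $x$ varies, we use a form of Wedin's theorem [20], proved in Appendix C. It compares two different thresholds, so the operators need no spectral gap.

**Lemma 4.4** *For bounded operators $B,\hat B$ between the same Hilbert spaces and $0<a<\sigma$,*

$$\|Q_a(B)(I-Q_\sigma(\hat B))\|\le\frac{\|B-\hat B\|}{\sigma-a}.$$

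The following lemma does the work usually done by (1.3).

**Lemma 4.5** *Let $n\ge\bar n$, $x\in X_n\cap U_r$ and $0<\kappa\le1$. Let $\lambda\in Y_n$ satisfy $\operatorname{dist}(\lambda,\Lambda_n(x,\kappa))\le\xi$. Then*

$$\|\lambda-\lambda_*\|\le C\kappa^{-1}\left(\|x-x_*\|+e_n+\|\nabla\ell_n(x,\lambda)\|\right)+\xi. \tag{4.5}$$

*If $\kappa\le\sigma/6$, then*

$$\|\lambda-\lambda_*\|\le C\kappa^{-1}\left(\|x-x_*\|+e_n\right)+\xi. \tag{4.6}$$

**Proof.** Put $B=c_n'(x)$, $S=BB^*$ and $\epsilon=\|x-x_*\|+e_n$. Since $\|B-B_n\|\le L\epsilon$, Lemma 4.4 and AS2 give

$$\|Q_a(B)\hat\lambda_n\|\le C\epsilon\qquad(0<a\le\sigma/2). \tag{4.7}$$

Also, $\|\nabla\ell_n(x,\hat\lambda_n)\|\le C\epsilon$ by (4.1).

Take $a=\min\{\kappa,\sigma/2\}$ and $Q=Q_a(B)$. This projection annihilates $\Lambda_n(x,\kappa)$, so $\|Q(\lambda-\hat\lambda_n)\|\le\xi+C\epsilon$. For the complementary part,

$$a\|(I-Q)(\lambda-\hat\lambda_n)\|\le\|B^*(\lambda-\hat\lambda_n)\|=\|\nabla\ell_n(x,\lambda)-\nabla\ell_n(x,\hat\lambda_n)\|.$$

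As $1/a\le C/\kappa$, this proves (4.5).

Now let $\kappa\le\sigma/6$. By (3.2), each $\lambda'\in\Lambda_n(x,\kappa)$ satisfies

$$\lambda'-\hat\lambda_n=(\chi(S)-I)\hat\lambda_n-\psi(S)B\nabla\ell_n(x,\hat\lambda_n).$$

The first term has norm at most $\|Q_{3\kappa}(B)\hat\lambda_n\|\le C\epsilon$, by (4.7). The second has norm at most $C\epsilon/\kappa$. This proves (4.6). $\square$

We can now prove the main theorem.

**Theorem 4.6** *Suppose that AS1 and AS2 hold and that $e_n=O(\delta_n)$. Consider a run of Algorithm ALCUT in one of the following cases.*

*(a) AS4 holds, and the value test is used on a set $\Omega$ satisfying AS5, for instance any sufficiently small ball around $x_*$.*

*(b) AS3 holds, the gradient test is used, $x_k\to x_*$ and $\bar\lambda_k\to\lambda_*$.*

*Then $\mu_k$ equals a constant $\mu_{\min}>0$ for all large $k$. Moreover, there is $C_*$, independent of $k$, such that for all large $k$*

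$$\|x_k-x_*\|+\|\lambda_{k+1}-\lambda_*\|\le C_*\theta^k\le\frac{C_*}{\mu_{\min}}\,\delta_{n_k-1}. \tag{4.8}$$

*In particular, the error is $O(\delta_{n_k})$ if the ratios $\delta_{n-1}/\delta_n$ are bounded.*

**Proof.** In both cases AS3 holds and $x_k\to x_*$, by Theorem 4.2 in case (a). Step 1 gives $e_{n_k}\le C\mu_k\eta_k$. Put $d_k=\|\lambda_k-\lambda_*\|$.

Suppose that $\mu_k\to0$. For large $k$, Lemma 4.3 applies and yields

$$\|x_k-x_*\|\le C\mu_k^{1/2}(d_k+\eta_k). \tag{4.9}$$

Also $\kappa_k\le\sigma/6$ for large $k$. Then (4.6), with $\xi=\mu_k^{1/4}\eta_k$, gives

$$d_{k+1}\le C\mu_k^{1/4}(d_k+\eta_k).$$

The ratios $D_k=d_k/\eta_k$ therefore satisfy

$$D_{k+1}\le C\theta^{-1}\mu_k^{1/4}(D_k+1).$$

The factor in front tends to zero, so $D_k$ is bounded and hence tends to zero. By (4.1) and (4.9), $R_k=o(\eta_k)$. Thus (3.6) holds for all large $k$, which contradicts $\mu_k\to0$.

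Consequently $\mu_k=\mu_{\min}$ and $R_k\le\eta_k$ for large $k$. We do not know that $\mu_{\min}$ is small, so we derive the rate from (3.6). From here on, constants may depend on $\mu_{\min}$.

Put $h_k=x_k-\hat x_{n_k}$. Inequality (4.5) gives

$$d_{k+1}\le C(\|h_k\|+\eta_k). \tag{4.10}$$

In particular $d_{k+1}\to0$, so Lemma 4.1(i) applies at $(x_k,\lambda_{k+1})$. There $\|g\|\le R_k+e_{n_k}\le C\eta_k$, and hence

$$\tfrac12\|h_k\|^2\le C\eta_k^2+C\eta_k(\|h_k\|+\eta_k).$$

It follows that $\|h_k\|\le C\eta_k$. With (4.10), this proves the first inequality in (4.8). The second holds because the minimality of $n_k$ gives $\delta_{n_k-1}>\mu_{\min}\theta^k$. $\square$

### 4.3 Arbitrary refinement with a fixed penalty parameter

If $\mu$ is small enough from the outset, the sequence $\delta_n$ and all the tests can be dropped. A fixed number of gradient steps then suffices for each subproblem.

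**Theorem 4.7** *Suppose that AS1, AS2 and AS4 hold, and let $\theta\in(0,1)$. For every sufficiently small $\mu>0$ there are integers $m,n_*$ and constants $s,\epsilon,C_\mu>0$ with the following property.*

*Let $n_*\le n_0\le n_1\le\dots$ be arbitrary, and let $(x_{-1},\lambda_0)\in X_{n_0}\times Y_{n_0}$. Obtain $x_k$ from $x_{k-1}$ by $m$ gradient steps with step size $s$ on $\Phi_{n_k}(\cdot,\lambda_k,\mu)$. Choose $\lambda_{k+1}\in Y_{n_k}$ within $\xi_k\le(1-\theta)\epsilon/2$ of $\Lambda_{n_k}(x_k,\mu^{1/4})$. Put $E_k=\|x_k-x_*\|+\|\lambda_{k+1}-\lambda_*\|$. If $E_{-1}\le\epsilon$, then*

$$E_k\le\theta E_{k-1}+C_\mu e_{n_k}+\xi_k\qquad(k\ge0). \tag{4.11}$$

The proof is in Appendix D. The recursion has three immediate consequences when $\xi_k\to0$.

- If $n_k\to\infty$, however slowly, then $E_k\to0$.
- On a fixed level $n$, we have $\limsup E_k\le C_\mu e_n/(1-\theta)$. The iteration does not have to be stopped early.
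- If $e_n=O(\beta^n)$ and $\xi_k=O(\beta^k)$ with $\theta<\beta<1$, then one outer iteration per level gives $E_k=O(\beta^{n_k})$.

## 5 Approximation of optimization problems

We now suppose that $\bigcup X_n$ and $\bigcup Y_n$ are dense in $X$ and $Y$. We write $\pi_n^X$, $\pi_n^Y$ for the orthogonal projections, and put $A=c'(x_*)$ and $H=\nabla^2\ell(x_*,\lambda_*)$.

### 5.1 Uniformly consistent schemes

The bounds in Assumption AS7 of [17] are stated pointwise. They are, however, an input of that algorithm and are applied at its iterates. We therefore read them as uniform near the solution. The next proof follows the approach of [8].

**Proposition 5.1** *Suppose that AS1 holds and that $K(v,q)=(Hv+A^*q,Av)$ is boundedly invertible. Suppose that, for one $\mu>0$ and positive numbers $\varepsilon_n\to0$,*

$$\|c_n(x)-c(x)\|+\|\nabla\Phi_n(x,\lambda,\mu)-\nabla\Phi(x,\lambda,\mu)\|\le\varepsilon_n$$

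*for all $(x,\lambda)\in X_n\times Y_n$ in a fixed neighbourhood of $(x_*,\lambda_*)$. Then AS2 and AS3 hold with $e_n=O(\varepsilon_n)$, and (1.3) holds near $x_*$ for large $n$. Every run with $\delta_n=\varepsilon_n$, the gradient test and $x_k\to x_*$ falls under Theorem 4.6(b).*

**Proof.** Put $z_*=(x_*,\lambda_*)$, $Z_n=X_n\times Y_n$, $F=(\nabla\ell,c)$, $F_n=(\nabla\ell_n,c_n)$ and $M=\|K^{-1}\|$. Apply the hypothesis at $(x,\lambda-c_n(x)/\mu)$ and use (2.1). For large $n$ this gives

$$\|F_n(z)-F(z)\|\le C\varepsilon_n$$

for all $z\in Z_n$ in a fixed ball around $z_*$.

Within distance $t$ of $z_*$, the oscillations of $F'$ and $F_n'$ are bounded by a quantity $\phi(t)$ that tends to zero with $t$, uniformly in $n$. Let $z\in Z_n$ be within $t$ of $z_*$ and let $w\in Z_n$ be a unit vector. Difference quotients between $z$ and $z+tw$ give

$$\|F_n'(z)w-Kw\|\le2C\varepsilon_n/t+2\phi(2t).$$

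Fix $t$ small. For large $n$, the self-adjoint operators $F_n'(z)$ on $Z_n$ are then bounded below by $1/(2M)$, and hence have inverses of norm at most $2M$. Taking $w=(0,q)$ proves (1.3) with $\sigma=1/(2M)$.

Let $z_n$ be the projection of $z_*$ onto $Z_n$. Then $z_n\to z_*$ and $F_n(z_n)\to0$. For small $t$ and large $n$, the map $z\mapsto z-F_n'(z_n)^{-1}F_n(z)$ contracts the ball of radius $t/2$ around $z_n$ in $Z_n$ into itself, with factor $1/2$. Its fixed point $\hat z_n$ satisfies $F_n(\hat z_n)=0$ and $\hat z_n\to z_*$. Since $\|F(\hat z_n)\|\le C\varepsilon_n$ and $K$ is invertible, $\|\hat z_n-z_*\|=O(\varepsilon_n)$. These reference pairs satisfy AS2 and AS3.

Finally, if $x_k\to x_*$, then

$$c_{n_k}'(x_k)^*(\bar\lambda_k-\hat\lambda_{n_k})=\nabla\Phi_{n_k}(x_k,\lambda_k,\mu_k)-\nabla\ell_{n_k}(x_k,\hat\lambda_{n_k})\to0.$$

By (1.3), $\bar\lambda_k\to\lambda_*$. $\square$

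### 5.2 Galerkin schemes on arbitrary spaces

From now on, $f_n=f|_{X_n}$ and $c_n=\pi_n^Yc|_{X_n}$, as in [17, §5.2]. Then AS1 follows from the continuity of $f''$ and $c''$.

We assume that $A$ has closed range $\mathcal R(A)$ and that $\lambda_*\in\mathcal R(A)$. The latter says that $\lambda_*$ is the multiplier of least norm. Both conditions hold if $A$ is surjective. With the Moore-Penrose inverse $A^+$, define

$$w_0=\lambda_*,\qquad w_{2j+1}=A^+w_{2j},\qquad w_{2j+2}=(A^+)^*w_{2j+1}.$$

Let $t_{n,j}$ be the distance of $w_j$ from $Y_n$ for even $j$, and from $X_n$ for odd $j$. The $w_j$ play the part of the source elements of regularization theory [13].

**Theorem 5.2** *Suppose that $A$ has closed range and $\lambda_*\in\mathcal R(A)$. For every $\sigma>0$ with $\sigma\|A^+\|<1$, AS2 holds with*

$$e_n\le C\Big(\operatorname{dist}(x_*,X_n)+\sum_{j\ge0}\sigma^jt_{n,j}\Big)\to0. \tag{5.1}$$

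**Proof.** Take $\hat x_n=\pi_n^Xx_*$ and put $d=\|\hat x_n-x_*\|$. Consider

$$B=\pi_n^Yc'(\hat x_n)\pi_n^X:X\to Y,$$

which is $B_n$ extended by zero. Set $\hat\lambda_n=(I-Q_\sigma(B))\lambda_*$. Then $\hat\lambda_n\in Y_n$ and $Q_\sigma(B_n)\hat\lambda_n=0$.

Let $a_j=\|Q_\sigma(B)w_j\|$ for even $j$, and $a_j=\|Q_\sigma(B^*)w_j\|$ for odd $j$. For even $j$ we have $w_j=Aw_{j+1}$, and therefore

$$w_j-Bw_{j+1}=(I-\pi_n^Y)w_j+\pi_n^YA(I-\pi_n^X)w_{j+1}+\pi_n^Y\big(A-c'(\hat x_n)\big)\pi_n^Xw_{j+1}.$$

Applying $Q_\sigma(B)$ and using (2.2), we get

$$a_j\le\sigma a_{j+1}+t_{n,j}+\|A\|t_{n,j+1}+Cd\,\|w_{j+1}\|. \tag{5.2}$$

For odd $j$ we have $w_j=A^*w_{j+1}$, and the same computation with adjoints gives (5.2).

Both $a_j$ and $t_{n,j}$ are at most $\|w_j\|\le\|A^+\|^j\|\lambda_*\|$. We may thus multiply (5.2) by $\sigma^j$ and sum over $j$, which yields

$$\|\lambda_*-\hat\lambda_n\|=a_0\le\Big(1+\frac{\|A\|}\sigma\Big)\sum_{j\ge0}\sigma^jt_{n,j}+Cd.$$

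The right side tends to zero by dominated convergence. The two residuals in $e_n$ are projections of $\nabla\ell(\hat x_n,\hat\lambda_n)$ and $c(\hat x_n)$, so they are $O(d+a_0)$. $\square$

**Corollary 5.3** *In the setting of Theorem 5.2, let $\mathcal X\subseteq X$ and $\mathcal Y\subseteq Y$ be subspaces with norms of their own such that $x_*\in\mathcal X$, $\lambda_*\in\mathcal Y$ and*

$$\operatorname{dist}(x,X_n)\le C\delta_n\|x\|_{\mathcal X},\qquad\operatorname{dist}(y,Y_n)\le C\delta_n\|y\|_{\mathcal Y}\qquad(x\in\mathcal X,\ y\in\mathcal Y).$$

*Suppose also that, for some $M\ge1$,*

$$\|A^+y\|_{\mathcal X}+\|(A^+)^*A^+y\|_{\mathcal Y}\le M\|y\|_{\mathcal Y}\qquad(y\in\mathcal Y\cap\mathcal R(A)). \tag{5.3}$$

*Then AS2 holds with $e_n=O(\delta_n)$.*

**Proof.** Induction gives $t_{n,j}\le C\delta_nM^{(j+1)/2}\|\lambda_*\|_{\mathcal Y}$. Apply (5.1) with $\sigma\|A^+\|<1$ and $\sigma^2M<1$. $\square$

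Inequality (5.3) is the usual regularity estimate for the continuous system $u=A^*p$, $Au=y$. The hypotheses of the corollary impose no relation between $X_n$ and $Y_n$.

It remains to verify AS4 and AS5. Both arguments are standard.

**Proposition 5.4** *In the setting of Theorem 5.2, suppose that $\langle Hv,v\rangle\ge\nu_0\|v\|^2$ on $\ker A$, with $\nu_0>0$. Then AS4 holds in each of the following cases.*

*(i) $\|Av\|\le C\|\pi_n^YAv\|+\varepsilon_n\|v\|$ for all $v\in X_n$, where $\varepsilon_n\to0$.*

*(ii) $H=H^0+H^1$, with $H^0$ uniformly positive definite and $H^1$ compact.*

*Furthermore, let $\Omega$ be a closed bounded convex neighbourhood of $x_*$ on which $\nabla f$ is bounded and on which $x_*$ is the unique minimizer of (1.1). Then AS5 holds if $c$ is weakly sequentially continuous and $f-\frac\alpha2\|\cdot\|^2$ is weakly sequentially lower semicontinuous for some $\alpha>0$.*

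**Proof.** The operators $H_n$ and $B_n$ differ by $o(1)$ in norm from the compressions of $H$ and $A$. It suffices to prove AS4 for these compressions.

(i) The component of $v$ orthogonal to $\ker A$ has norm at most $\|A^+\|\|Av\|$. Young's inequality then shows that $H+\rho_0A^*A$ is uniformly positive definite for some $\rho_0>0$. Now insert (i).

(ii) If the claim fails, there are $n_i\to\infty$ and unit vectors $v_i\in X_{n_i}$ with

$$\langle Hv_i,v_i\rangle+i\|\pi_{n_i}^YAv_i\|^2\le1/i.$$

Along a subsequence, $v_i\rightharpoonup v$. Since $\pi_{n_i}^YAv_i\to0$, we have $Av=0$. If $H^0\ge\nu_1I$ with $\nu_1>0$, then

$$\langle Hv_i,v_i\rangle=\langle Hv,v\rangle+\langle H^0(v_i-v),v_i-v\rangle+o(1)\ge\nu_0\|v\|^2+\nu_1(1-\|v\|^2)+o(1).$$

This is a contradiction.

For AS5, let $x_k$ satisfy (4.2). Every subsequence has a further subsequence with a weak limit $\bar x\in\Omega$. Along it, $\pi_{n_k}^Yc(x_k)\rightharpoonup c(\bar x)$, so $c(\bar x)=0$. Lower semicontinuity gives

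$$f(\bar x)+\frac\alpha2\limsup\|x_k-\bar x\|^2\le\limsup f(x_k)\le f(x_*).$$

Hence $\bar x=x_*$ and the convergence is strong. $\square$

For finite-dimensional $X_n$, condition (i) can always be met by taking the spaces $Y_n$ large enough. In the classical theory this would endanger (1.3). Here it is harmless.

### 5.3 Application to a nonlinear divergence constraint

On the two-dimensional torus $\mathbb T^2$, let $X=H^1(\mathbb T^2)^2$ and $Y=L^2(\mathbb T^2)$, and consider

$$f(u)=\tfrac12\|u\|_{H^1}^2+\int_{\mathbb T^2}W(\cdot,u),\qquad c(u)=\operatorname{div}u+V(\cdot,u).$$

Here $W$ and $V$ are smooth, with bounded $u$-derivatives of orders one to three. Both maps are twice continuously differentiable, because $H^1\subset L^6$. Let $(u_*,\lambda_*)$ be a smooth KKT pair, with $\lambda_*$ of least norm and $H$ coercive on $\ker A$.

With $b=\nabla_uV(\cdot,u_*)$, we have

$$Av=\operatorname{div}v+b\cdot v,\qquad A^*q=(I-\Delta)^{-1}(bq-\nabla q).$$

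Thus $AA^*=I+T$, where $T$ maps $H^t$ boundedly into $H^{t+1}$ for every integer $t\ge0$. It follows that $A$ has closed range. Repeated use of $q=y-Tq$ for $q=(AA^*)^+y$ proves (5.3) with $\mathcal X=(H^{p+1})^2$ and $\mathcal Y=H^p$, for every integer $p\ge1$. Proposition 5.4(ii) applies, since $H-I$ is compact.

Take uniformly refined triangulations with mesh sizes $h_n$. Let $X_n$ consist of continuous piecewise polynomials of degree $p$. Let $Y_n$ be *any* nested closed spaces containing the discontinuous piecewise polynomials of degree $p-1$. With $\delta_n=h_n^p$, Theorem 4.6(a) gives a bounded penalty and

$$\|u_k-u_*\|_{H^1}+\|\lambda_{k+1}-\lambda_*\|_{L^2}=O(h_{n_k}^p).$$

For $p=1$ and discontinuous linear multipliers, the discrete problems have three times as many constraints as unknowns.

### 5.4 Two necessary restrictions

Both examples use $X=Y=\ell^2$, with orthonormal basis $u_1,u_2,\dots$, and $X_n=\operatorname{span}\{u_1,\dots,u_n\}$.

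First, $e_n$ cannot be replaced, with a uniform constant, by the best approximation error of $(x_*,\lambda_*)$. Take $Y_n=X_{n+1}$, $c(x)=x$ and $f(x)=\frac12\|x\|^2\mp\langle u_{N+1},x\rangle$. The two problems coincide on all levels up to $N$. Their solutions $(0,\pm u_{N+1})$ both belong to $X_N\times Y_N$. No method using only these levels can return both.

Second, Theorem 4.6 needs the order of $e_n$, and Theorem 4.7 needs $\mu$ below a problem-dependent threshold. Some information of this kind is unavoidable. The following diagonal argument is of the type used for infinite linear systems in [4], and we do not claim it as new.

**Proposition 5.5** *Let $Y_n=X_n$, $f(x)=\frac12\|x\|^2$ and $c(x)=Ax-b$, with $A$ boundedly invertible. All these problems satisfy AS1, AS2 and AS4. No rule that computes its $n$th output from the Galerkin problems of levels at most $n$ alone converges to $x_*$ for all of them.*

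**Proof.** The first assertion follows from Theorem 5.2 and $H=I$. Suppose that such a rule exists. We choose integers $0=N_0<N_1<\dots$ recursively, with $i_p=N_{p-1}+1<N_p$, and set

$$Au_{i_p}=2^{-p}u_{i_p}+u_{N_p},\qquad Au_{N_p}=u_{i_p},\qquad b=\sum_{p\ge1}2^{-p}u_{i_p}.$$

The operator $A$ fixes all other basis vectors. It is boundedly invertible, and every coordinate $i_p$ of $A^{-1}b$ is zero.

Given $N_1,\dots,N_{p-1}$, consider an auxiliary problem. Its operator agrees with $A$ on $X_{N_{p-1}}$, multiplies $u_{i_p}$ by $2^{-p}$, and fixes all later basis vectors. Its right-hand side is the $p$th partial sum of $b$. Coordinate $i_p$ of its solution equals $1$. On some level $n\ge i_p$, the rule therefore returns a value of at least $1/2$ in that coordinate.

Set $N_p=n+1$. The final problem agrees with the auxiliary one on all levels up to $n$, so the rule errs there by at least $1/2$. This happens for every $p$. $\square$

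## 6 Conclusion

A spectral cutoff of the multiplier, with threshold tied to the penalty parameter, removes the discrete inf-sup condition from the rate theory of discretized augmented Lagrangian methods. Under the hypotheses of Theorem 4.6, the penalty stays bounded and the error has the order of the consistency error at one reference pair. For regular Galerkin problems this is the order of best approximation.

A discrete second-order condition is still required. On unstable levels, our global result also needs the value test, and we make no global claim for inner iterations that only achieve stationarity. We have not treated inequality constraints or carried out numerical experiments.

## Appendix

### A Proof of Lemma 4.1

Given $r$, choose $\bar n$ so that the assumptions and (4.1) apply and $e_n\le r$ for $n\ge\bar n$. Put $q=\lambda-\hat\lambda_n$. Then $\|h\|\le2r$ and, in part (i), $\|q\|\le2r$. By AS1,

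$$\|g-B_nh\|\le\tfrac L2\|h\|^2\le Lr\|h\|. \tag{A.1}$$

(i) We have

$$\nabla\ell_n(x,\lambda)=\nabla\ell_n(\hat x_n,\hat\lambda_n)+H_nh+B_n^*q+z,$$

where

$$\|z\|\le\big((1+\|\hat\lambda_n\|)\operatorname{osc}(r)+2Lr\big)\|h\|.$$

Also, $|\langle q,g-B_nh\rangle|\le Lr\|h\|^2$. Taking $v=h$ in AS3 gives

$$\|h\|^2+\gamma\langle q,g\rangle\le\gamma Lr\|h\|^2+\Gamma\left(3\|\nabla\ell_n(x,\lambda)\|^2+3e_n^2+3\|z\|^2+2\|g\|^2+2L^2r^2\|h\|^2\right).$$

For small $r$, the terms on the right involving $h$ and $z$ add up to at most $\frac12\|h\|^2$.

(ii) Taylor's formula gives

$$\ell_n(x,\hat\lambda_n)-\ell_n(\hat x_n,\hat\lambda_n)\ge-e_n\|h\|+\tfrac12\langle H_nh,h\rangle-\tfrac12(1+\|\hat\lambda_n\|)\operatorname{osc}(r)\|h\|^2.$$

By AS4 and (A.1),

$$\langle H_nh,h\rangle\ge(\nu-2\rho L^2r^2)\|h\|^2-2\rho\|g\|^2.$$

The claim follows for small $r$. $\square$

### B Proof of Lemma 4.3

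Use $h$ and $g$ as in Lemma 4.1, and put $p=\lambda-\hat\lambda_n+c_n(\hat x_n)/\mu$. Then $\|p\|\le\|\lambda-\lambda_*\|+2e_n/\mu$.

(a) Expanding the penalty term gives

$$\Phi_n(x,\lambda,\mu)-\Phi_n(\hat x_n,\lambda,\mu)=\ell_n(x,\hat\lambda_n)-\ell_n(\hat x_n,\hat\lambda_n)+\langle p,g\rangle+\frac{\|g\|^2}{2\mu}.$$

For $\mu\le1/(4\rho)$, Lemma 4.1(ii) yields

$$\tfrac\nu4\|h\|^2-e_n\|h\|\le\omega^2+\|p\|\|g\|-\frac{\|g\|^2}{4\mu}\le\omega^2+\mu\|p\|^2.$$

(b) Apply Lemma 4.1(i) at $\bar\lambda=\lambda+c_n(x)/\mu$, noting that $\bar\lambda-\hat\lambda_n=p+g/\mu$. Let $C$ be the constant of that lemma. For $\mu\le\gamma/(2C)$, we obtain from (2.1) that

$$\tfrac12\|h\|^2\le C(\omega^2+e_n^2)+\gamma\|p\|\|g\|-\frac\gamma{2\mu}\|g\|^2\le C(\omega^2+e_n^2)+\frac{\gamma\mu}2\|p\|^2.$$

In both cases $\|h\|\le C(\mu^{1/2}\|p\|+e_n+\omega)$, which implies the assertion. $\square$

### C Proof of Lemma 4.4

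Put

$$Q=Q_a(B),\quad Q'=Q_a(B^*),\quad P=I-Q_\sigma(\hat B),\quad P'=I-Q_\sigma(\hat B^*),$$

and let $t=\max\{\|QP\|,\|Q'P'\|\}$.

Take a unit vector $y$ in the range of $P$, on which $\hat B\hat B^*$ is invertible. The vector $u=\hat B^*(\hat B\hat B^*)^{-1}y$ satisfies $\hat Bu=y$, $P'u=u$ and $\|u\|\le1/\sigma$. By (2.2),

$$\|Qy\|\le\|QBu\|+\|B-\hat B\|\|u\|\le\frac{at+\|B-\hat B\|}\sigma.$$

Passing to adjoints gives the same bound for $\|Q'P'\|$. Hence $\sigma t\le at+\|B-\hat B\|$. $\square$

### D Proof of Theorem 4.7

Let $C_1$ be the constant of Lemma 4.3. Let $C_2$ be one plus the constant in (4.6). Neither depends on $\mu$. Fix $\mu\le\min\{\bar\mu,1/\rho,(\sigma/6)^4\}$ with $2C_1C_2\mu^{1/4}\le\theta/2$.

The Hessian of $\Phi_n$ is

$$\nabla^2\Phi_n(x,\lambda,\mu)=\nabla^2\ell_n\big(x,\lambda+c_n(x)/\mu\big)+\mu^{-1}c_n'(x)^*c_n'(x).$$

Suppose that $\|x-x_*\|$, $\|\lambda-\lambda_*\|$ and $e_n$ are at most $r_1$. By AS1, this Hessian then differs from $H_n+B_n^*B_n/\mu$ by an amount that tends to zero with $r_1$, uniformly in $n$. By AS4, we can therefore choose $r_1\le r$ and $L_\mu$ so that, under these conditions and for large $n$,

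$$\tfrac\nu2I\le\nabla^2\Phi_n(x,\lambda,\mu)\le L_\mu I.$$

Set $s=1/L_\mu$ and $\zeta=1-\nu/(2L_\mu)$. Choose $m$ with $C_2\mu^{-1/4}\zeta^m\le\theta/2$. Put

$$C_\mu=C_2(2C_1+1)\mu^{-3/4},\qquad\epsilon=\min\{r_1/4,\ r_1/(8C_1)\}.$$

Take $n_*\ge\bar n$ so large that, for $n\ge n_*$, the Hessian bounds apply and

$$e_n\le r_1,\qquad C_1\mu^{-1/2}e_n\le r_1/8,\qquad C_\mu e_n\le(1-\theta)\epsilon/2.$$

Assume that $E_{k-1}\le\epsilon$, and write $n=n_k$. The function $\Phi_n(\cdot,\lambda_k,\mu)$ is strongly convex on $X_n\cap U_{r_1}$, so it has a minimizer $x^\circ$ there. Lemma 4.3(a) with $\omega=0$ gives

$$\|x^\circ-x_*\|\le C_1\left(\mu^{1/2}E_{k-1}+\mu^{-1/2}e_n\right)\le r_1/4.$$

In particular the gradient vanishes at $x^\circ$. The ball of radius $r_1/2$ around $x^\circ$ in $X_n$ lies in $U_{r_1}$ and contains $x_{k-1}$. On this ball, each gradient step reduces the distance to $x^\circ$ by the factor $\zeta$. Therefore

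$$\|x_k-x_*\|\le2\|x^\circ-x_*\|+\zeta^mE_{k-1}.$$

By (4.6),

$$E_k\le C_2\mu^{-1/4}(\|x_k-x_*\|+e_n)+\xi_k\le\theta E_{k-1}+C_\mu e_n+\xi_k\le\epsilon.$$

This proves (4.11) and closes the induction. $\square$

### E Polynomial cutoffs

We use the familiar approximation of a step function by Bernstein polynomials. Let $L\ge\max\{3,\|B\|\}$. For $0\le t\le L^2$, let $\chi_N(t)$ be the probability that a binomial variable with parameters $N$ and $t/L^2$ is at least $4N\kappa^2/L^2$. This is a polynomial in $t$, of degree at most $N$, that vanishes at zero. Hence $p_N(t)=\chi_N(t)/t$ is a polynomial. Let $\chi$ be the cutoff that equals $\chi_N$ on $[\kappa^2,9\kappa^2)$.

For $t<\kappa^2$, the inequalities of Markov and Hoeffding give

$$\chi_N(t)\le\frac t{4\kappa^2},\qquad\chi_N(t)\le e^{-18N\kappa^4/L^4}.$$

We use the geometric mean of these two bounds. For $t\ge9\kappa^2$, Hoeffding's inequality gives $1-\chi_N(t)\le e^{-50N\kappa^4/L^4}$. Consequently

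$$\|(p_N(S)-\psi(S))B\|\le\sup_{0<t\le L^2}\frac{|\chi_N(t)-\chi(t)|}{\sqrt t}\le\kappa^{-1}e^{-9N\kappa^4/L^4}.$$

The vector $-p_N(S)B\nabla f_n(x)$ thus lies within $\kappa^{-1}e^{-9N\kappa^4/L^4}\|\nabla f_n(x)\|$ of $\Lambda_n(x,\kappa)$. $\square$
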